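\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tauR}{\overline\tau^{\mathtt R}}
\newcommand{\VSR}{\mathrm V_{\mathtt{SR}}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
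\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\title{How Many Adjustment Sets Can Be Reconciled? Optimal Specification-robust Inference with Many and Redundant Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several covariate adjustments are plausible, Ghosh and Rothenh\"ausler (2025) estimate the average treatment effect of the nearest population, in KL divergence, on which all of them agree. Their central limit theorem treats a fixed number $K$ of candidates, and its heterogeneity condition fails whenever two candidates are valid. We remove both restrictions and keep the estimand. Given an $\ell_1$ bound on the tilting and aggregation coefficients, our estimator is asymptotically normal at the $\sqrt n$ rate when $D\log K=o(\sqrt n)$. Here $D$ is an effective dimension that does not count duplicates, so $K$ can be as large as $\exp\{o(\sqrt n)\}$ and any number of candidates can be valid. We also determine the minimax rate with black-box nuisance estimates, up to constants, and show that the estimator attains it. It follows that the order of the threshold is sharp, and that the fourth-root nuisance rate is necessary for the differences between candidates but not for the conditional effect itself. Finally, we give a uniformly valid confidence interval that needs no heterogeneity or dimension condition and agrees to first order with the original interval in the regular case.
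\end{abstract}

\noindent\textit{\textbf{Keywords:}} Causal inference, covariate adjustment, debiased machine learning, exponential tilting, minimax rates, multiverse analysis.

\section{Introduction}

An observational study rarely comes with one agreed adjustment set. There is usually a core of covariates that everyone would include and a list of others whose causal role is in doubt, and the data cannot settle which combination removes confounding. \citet{GR} respond by reweighting the population, as little as possible in Kullback--Leibler (KL) divergence, until all $K$ candidate adjustments give the same answer. If one candidate is valid, the common answer $\tauR$ is the average treatment effect (ATE) of the reweighted population. Their main result, Theorem~3.2,\footnote{Numbering refers to the version of October 2026.} provides a $\sqrt n$-consistent and asymptotically normal estimator of $\tauR$.

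Two features of realistic candidate lists fall outside that theorem. The lists are long, since $p$ doubtful covariates generate $2^p$ adjustment sets. They are also redundant, since adding a harmless covariate to a valid set produces another valid set. The theorem takes $K$ to be fixed, and its authors leave the case of many candidates open. Moreover, its heterogeneity condition implies that \emph{exactly} one candidate is valid (Lemma~\ref{lem:one}). With two valid candidates, the estimator can be inconsistent for $\tauR$ (Example~\ref{ex:fail}).

The obvious repair is to delete redundant candidates first. This works for a fixed list and a fixed distribution (Proposition~\ref{prop:screen}). It relies, however, on a gap between exact and near redundancy, and it does not help when many candidates really differ. We instead write $\tauR$ as the stationary value of a function of $2K$ coefficients. The coefficients need not be identified, but the two functions they represent are. We estimate these functions by a linear program, without inverting a matrix or selecting a rank.

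\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{GR} & This paper\\
\midrule
Candidates, for a normal limit & $K$ fixed & $D\log K=o(\sqrt n)$\\
Valid candidates & exactly one & any positive number\\
Errors in the contrasts & $\delta_g,\delta_m=o(n^{-1/4})$ & $\delta_g(\delta_g+\delta_m)=o(n^{-1/2})$\\
Uniform coverage rests on & uniform heterogeneity & bounded coefficients\\
Minimax rate for $\tauR$ & not studied & determined up to constants\\
\bottomrule
\end{tabular}
\caption{Guarantees for the same estimand $\tauR$. Here $\delta_m$ is the error in one conditional contrast and $\delta_g$ is the error in the differences between contrasts. Remark~\ref{rem:compare} compares the tail conditions.}
\label{tab:compare}
\end{table}

\paragraph*{Our contributions}
\begin{itemize}
\item We prove asymptotic normality at the $\sqrt n$ rate with up to $\exp\{o(\sqrt n)\}$ candidates, any number of which may be valid (Theorem~\ref{thm:clt}). In the regular case with fixed $K$, the limiting variance is that of \citet{GR}.
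\item We show that the minimax rate for $\tauR$ is
\[
\frac1{\sqrt n}+\min\Big\{\frac{D\log K}{n},\sqrt{\frac{\log K}{n}}\Big\}+\delta_g(\delta_g+\delta_m)+\pi ,
\]
where $\pi$ is the usual product of propensity and outcome regression errors (Theorem~\ref{thm:minimax}). Our estimator attains this rate without knowing $D$ or the nuisance errors.
\item We construct an interval that is uniformly valid for every value of $D$, including lists that are nearly redundant, at no first-order cost in the regular case (Theorem~\ref{thm:robust}).
\end{itemize}
Table~\ref{tab:compare} summarizes the comparison. All proofs are in the appendices.

\subsection{Related work}

\paragraph*{Several candidate causal models}
The estimand, its identification and the orthogonal score we use are due to \citet{GR}. \citet{Yang24} and \citet{Yang26} test a causal null under several candidate models, and the latter paper adapts to the number of valid ones. These results are pointwise with $K$ fixed, and they concern the original population, where the effect is only partially identified. \citet{Bhatt26} weight the candidates using testable implications of further causal assumptions. \citet{Spini} studies debiased inference for a KL projection under a single constraint on the conditional effect.

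\paragraph*{High-dimensional debiasing}
Our linear program is a Dantzig selector \citep{CT07}, in the tradition of regularized minimum distance estimation \citep{BCCHK,CNS22}. Fitting a high-dimensional parameter with orthogonal scores follows \citet{NSS22} and \citet{FS23}, and the former also refine a preliminary estimator locally. The difficulty here is that all the regressors are unknown functions and may be exactly collinear, while their estimates and pseudo-outcomes are not. Our effective dimension adapts that of \citet{CNS22} to this situation. The interval in Section~\ref{sec:robust} uses the projection idea of \citet{BB94} and \citet{CZ11}.

\paragraph*{Lower bounds}
We work in the structure-agnostic framework of \citet{BKW}, who obtain squared-error lower bounds for quadratic functionals. The term $\pi$ is known to be unavoidable for the ordinary ATE \citep{JS24}, and our hidden-sign constructions follow \citet{Robins09}. Thresholds resembling $D\log K\asymp\sqrt n$ occur in sparse regression \citep{CG17,BCNZ}. Those results do not cover $\tauR$, for which we need a single observed law that realizes $K$ prescribed contrasts.

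\section{Point identification with redundant candidates}

\subsection{Setup and notation}

We observe $n$ copies of $O=(Y,A,X)$, with a binary treatment $A$ and outcome $Y=Y(A)$. The candidates are $S_1,\dots,S_K$, where $K\ge2$. Write $V$ for the covariates in $S_\cap=\bigcap_kS_k$. A set $S$ is \emph{valid} if $A$ is independent of $Y(a)$ given $X_S$ for $a=0,1$. Define
\[
e_k=P(A=1\mid X_{S_k}),\qquad \mu_{a,k}=\E[Y\mid A=a,X_{S_k}],\qquad m_k(V)=\E[\mu_{1,k}-\mu_{0,k}\mid V].
\]
Let $g_k=m_1-m_k$, $g=(g_2,\dots,g_K)^\top$ and $h=(1,g_2,\dots,g_K)^\top$. For functions, $\|\cdot\|_q$ is the $L^q(P)$ norm and $\|\cdot\|=\|\cdot\|_2$.

\begin{assumption}\label{as:basic}
The observations are i.i.d.\ and the potential outcomes are integrable. At least one candidate is valid, $S_\cap\neq\emptyset$, and $\xi\le e_k\le1-\xi$ for all $k$ and some $\xi>0$.
\end{assumption}

Following \citet{GR}, the target is $\tauR=\E[w^*m_1]$, where $w^*$ solves
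\begin{equation}\label{eq:KL}
\min_{w=w(V)\ge0}\ \dkl(wP\,\|\,P)\quad\text{subject to}\quad \E[wh]=\iota:=(1,0,\dots,0)^\top .
\end{equation}
Their Assumption 3(i) is the heterogeneity condition
\begin{equation}\label{eq:H}
P(v^\top g>0)>0\quad\text{for every }v\neq0. \tag{H}
\end{equation}

\begin{lemma}[Heterogeneity excludes redundancy]\label{lem:one}
Under Assumption~\ref{as:basic} and \eqref{eq:H}, exactly one candidate is valid.
\end{lemma}

\begin{example}[Two valid sets]\label{ex:fail}
Let $V$, $Z$, $2A-1$ and $Y(0)$ be independent uniform signs, and let $Y(1)=Y(0)+V$. Both $S_1=\{V\}$ and $S_2=\{V,Z\}$ are valid, so $w^*=1$ and $\tauR=0$. Give the estimator of \citet{GR} the exact nuisance functions, except that $\wh m_2=m_2-(V-\frac12)/n$. Exponential tilting ignores the scale of $\wh g_2=(V-\frac12)/n$, so the fitted weights converge to $1+V/2$. The two pseudo-outcomes coincide, and the bias correction is then zero by the normal equation that defines their affine weights. The estimator therefore converges to $\E[(1+V/2)V]=1/2$, although the nuisance error is $O(1/n)$.
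\end{example}

\subsection{Replacing the heterogeneity condition}

Let $\G=\{c^\top h:c\in\R^K\}$, identifying functions that agree almost surely. A function may have many coefficient vectors, and we measure it by the smallest:
\[
|f|_1=\min\{\|c\|_1:c^\top h=f\},\qquad f\in\G .
\]

\begin{assumption}\label{as:tilt}
There is $u^*\in\G$ with $\E[e^{u^*}h]=\iota$. Let $v^*$ be the orthogonal projection of $m_1$ on $\G$ in $L^2(e^{u^*}P)$. Then $|u^*|_1\le R$ and $|v^*|_1\le R$, for a given $R\ge1$.
\end{assumption}

The moments needed here are supplied by Assumption~\ref{as:tails} below. For fixed $K$ and $P$ the two norms are finite, so the substance of the assumption is that some exponential tilt reconciles the candidates. This holds under Assumption~3 of \citet{GR}, by their Lemma~3.1. It also holds, with $u^*=0$, when every candidate is valid.

\begin{lemma}[The estimand is unchanged]\label{lem:target}
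Under Assumptions~\ref{as:basic}--\ref{as:tails}, $w^*=e^{u^*}$ is the unique solution of \eqref{eq:KL}, and $\tauR=\E_{w^*P}[Y(1)-Y(0)]$.
\end{lemma}

\begin{definition}[Effective dimension]\label{def:D}
$D(P)$ is the smallest $D\ge1$ such that
\[
(|a|_1+|b|_1)^2\le D\,(\|a\|^2+\|b\|^2)
\]
for all $a,b\in\G$ with $|u^*+a|_1+|v^*+b|_1\le|u^*|_1+|v^*|_1$.
\end{definition}

Appending a candidate whose contrast $m_k$ is already on the list changes neither $\G$ nor $|\cdot|_1$, and hence leaves $D(P)$ unchanged. The next lemma shows that $D(P)$ is always finite and is controlled by either rank or sparsity.

\begin{lemma}[Bounds on the effective dimension]\label{lem:D}
Let $J\ni1$ index $r$ coordinates of $h$ that form a basis of $\G$, and let $\sigma^2$ be the least eigenvalue of $\E[h_Jh_J^\top]$.
\begin{enumerate}[label=(\alph*),nosep]
\item $D(P)\le 2r/\sigma^2$.
\item Suppose that every coordinate of $h$ is zero or equals a coordinate of $h_J$, and that $u^*$ and $v^*$ together have at most $s\ge1$ nonzero coefficients in this basis. Then $D(P)\le4s/\sigma^2$.
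\end{enumerate}
\end{lemma}

\section{Estimation and inference with many candidates}

\subsection{The estimand as a stationary value}

For $\theta=(\beta,\gamma)$ in $\Theta=\{\|\beta\|_1\le R,\ \|\gamma\|_1\le R\}\subset\R^{2K}$, define
\[
F_\theta(m,h)=\gamma_1+e^{\beta^\top h}(m-\gamma^\top h),\qquad \Lambda(\theta)=\E[F_\theta(m_1,h)].
\]
The gradient of $\Lambda$ has the blocks
\begin{equation}\label{eq:grad}
\nabla_\beta\Lambda(\theta)=\E[e^{\beta^\top h}(m_1-\gamma^\top h)h],\qquad \nabla_\gamma\Lambda(\theta)=\iota-\E[e^{\beta^\top h}h].
\end{equation}
Let $\theta^*=(\beta^*,\gamma^*)$ collect coefficient vectors of $u^*$ and $v^*$ with least $\ell_1$ norm. Since $\E[w^*m_1]=\E[w^*v^*]=\gamma_1^*$, Assumption~\ref{as:tilt} gives
\begin{equation}\label{eq:stat}
\nabla\Lambda(\theta^*)=0,\qquad \Lambda(\theta^*)=\gamma_1^*=\tauR .
\end{equation}

As in the theorem of \citet{GR}, the estimates $\wh e_k$, $\wh\mu_{a,k}$ and $\wh m_k$ come from an independent sample. We condition on that sample and treat them as fixed. The augmented inverse probability weighted pseudo-outcomes are
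\[
\Gamma_k=\wh\mu_{1,k}-\wh\mu_{0,k}+\frac{A(Y-\wh\mu_{1,k})}{\wh e_k}-\frac{(1-A)(Y-\wh\mu_{0,k})}{1-\wh e_k}.
\]
Form $\wh g$ and $\wh h$ by replacing each $m_k$ with $\wh m_k$, and form $h^\circ$ by replacing each $m_k$ in $h$ with $\Gamma_k$. The first-order correction of $F_\theta$, in the sense of \citet{DML}, is
\begin{equation}\label{eq:ell}
\ell_\theta(O)=\gamma_1+e^{\beta^\top\wh h}\Big\{\Gamma_1-\gamma^\top h^\circ+(\wh m_1-\gamma^\top\wh h)\,\beta^\top(h^\circ-\wh h)\Big\}.
\end{equation}
This is a reparametrization of the score of \citet{GR}. They fit its coefficients from plug-in equations, whose error is of first order in $\wh g-g$. Algorithm~\ref{alg} uses the derivatives of \eqref{eq:ell}, whose bias is of second order. Steps 2 and 3 are iterations of the method of \citet{FW56}, and they give a pilot that is accurate enough to linearize $\nabla\Lambda=0$. The computation is polynomial in $n$ and $K$.

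\begin{algorithm}[t]
\caption{Specification-robust estimation with many candidates}\label{alg}
\small\smallskip
\textbf{Input:} data, nuisance estimates, radius $R$, training size $N$, tolerance $\rho$. Ties are broken by a fixed rule.
\begin{enumerate}[itemsep=2pt]
\item Let $\wh\Lambda(\theta)$ be the average of $\ell_\theta$ over the first $N$ observations.
\item Start from $\beta^0=0$. For $t=0,\dots,n-1$, let $y^t$ maximize $y^\top\nabla_\gamma\wh\Lambda(\beta^t,0)$ over $\|y\|_1\le R$, and set $\beta^{t+1}=\beta^t+\frac2{t+2}(y^t-\beta^t)$. Put $\wt\beta=\beta^n$.
\item Run the same recursion from $\gamma^0=0$ with the vector $\nabla_\beta\wh\Lambda(\wt\beta,\gamma^t)$. Put $\wt\gamma=\gamma^n$ and $\wt\theta=(\wt\beta,\wt\gamma)$.
\item Form the polytope
\[
\wh\Theta=\big\{\theta\in\Theta:\|\nabla\wh\Lambda(\wt\theta)+\nabla^2\wh\Lambda(\wt\theta)(\theta-\wt\theta)\|_\infty\le\rho\big\},
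\]
and replace it by $\{\wt\theta\}$ if it is empty. Let $\wh\theta$ minimize $\|\theta\|_1$ over $\wh\Theta$.
\item Let $\wh\tau(\theta)$ and $\wh\sigma^2(\theta)$ be the empirical mean and variance of $\ell_\theta$ over the other $n_0=n-N$ observations.
\end{enumerate}
\textbf{Output:} $\wh\tau=\wh\tau(\wh\theta)$ and $\wh\sigma=\wh\sigma(\wh\theta)$.\smallskip
\end{algorithm}

\subsection{Asymptotic normality}

From now on $K$, $P$ and the nuisance estimates may all change with $n$. Only the constants $\xi,R,q,q',M$ are held fixed.

\begin{assumption}\label{as:tails}
There are $q>2$, $q'>2q/(q-2)$, $M\ge1$ and a function $H(V)\ge1$ with $2|m_k|\le H$ and $2|\wh m_k|\le H$ for all $k$, such that, with $W=e^{(R+1)H}$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi\le\wh e_k\le1-\xi$ for all $k$;
\item $\E[|Y|^q+\max_k|\Gamma_k|^q]\le M$ and $\E[W^{q'}]\le M$;
\item $\E[Wf^2]\le M\,\E[f^2]$ for all $f\in\G$.
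\end{enumerate}
\end{assumption}

Parts (ii) and (iii) hold for every $K$ if $Y$ has a bounded $q$th moment and the regression functions and their estimates are bounded. For fixed $K$ and $P$, part (iii) follows from (ii) after enlarging $M$, by H\"older's inequality and the equivalence of norms on $\G$. We measure the nuisance errors by numbers satisfying
\begin{equation}\label{eq:errors}
\max_k\|\wh g_k-g_k\|_q\le\delta_g,\qquad \|\wh m_1-m_1\|_q\le\delta_m,\qquad \max_{a,k}\|\wh e_k-e_k\|_q\|\wh\mu_{a,k}-\mu_{a,k}\|_q\le\pi,
\end{equation}
and we write
\[
\kappa_n=\delta_g(\delta_g+\delta_m)+\pi,\qquad \eps_n=\sqrt{(\log K)/n}.
\]
The last assumption serves only to keep the variance away from zero.

\begin{assumption}\label{as:noise}
$\max_k\|\wh e_k-e_k\|_q\to0$, and $\var(Y\mid A,X)\ge1/M$ on an event $B$ that is determined by $V$ and has $P(B)\ge1/M$.
\end{assumption}

\begin{theorem}[Asymptotic normality with many and redundant candidates]\label{thm:clt}
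Suppose that Assumptions~\ref{as:basic}--\ref{as:tails} hold, that $D(P)\le D=D_n$, and that
\[
D\log K=o(\sqrt n),\qquad \kappa_n=o(n^{-1/2}).
\]
Then there are tuning sequences with
\begin{equation}\label{eq:tuning}
N=o(n),\qquad \rho^2N/\log K\to\infty,\qquad D\rho^2=o(n^{-1/2}),
\end{equation}
and the following hold for any such sequences.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:noise}, $\wh\sigma=O_p(1)$ and
\[
\sqrt n\,(\wh\tau-\tauR)/\wh\sigma\dto\mathcal N(0,1).
\]
\item If $K$ and $P$ are fixed, \eqref{eq:H} holds and all nuisance estimates are consistent in $L^q$, then $\sqrt n(\wh\tau-\tauR)\dto\mathcal N(0,\VSR)$ and $\wh\sigma^2\to\VSR$ in probability. Here $\VSR$ is the variance in Theorem~3.2 of \citet{GR}, recalled in \eqref{eq:psi}.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
The original theorem asks for the rate $o(n^{-1/4})$ for every contrast $m_k$. Here it is needed only for their differences. If $\delta_g=n^{-2/5}$, for example, then $\delta_m=o(n^{-1/10})$ suffices. In the other direction, we use the bound $R$ as an input and measure errors in population norms. Our moment conditions have the same form as those of their uniform theorem, but the exponential moment has a radius that depends on $R$. For fixed $K$ and $P$, Proposition~\ref{prop:screen} removes \eqref{eq:H} under their own conditions.
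\end{remark}

\paragraph*{Inference}
By part (a), the interval $\wh\tau\pm z_{\alpha/2}\wh\sigma/\sqrt n$ has length $O_p(n^{-1/2})$ and coverage tending to $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Since the theorem applies along arbitrary sequences of laws, the coverage is uniform over any class on which its conditions hold uniformly.

\subsection{The minimax rate}

Let $\mathcal P_n$ be the class of pairs, each consisting of a law $P$ and a set of nuisance estimates, that satisfy Assumptions~\ref{as:basic}--\ref{as:tails}, the bounds \eqref{eq:errors} and $D(P)\le D$. We allow $D=\infty$. Define
\[
\mathcal R_n=n^{-1/2}+\min\{D\eps_n^2,\ \eps_n\}+\delta_g(\delta_g+\delta_m)+\pi .
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For each $\alpha\in(0,1)$ there are $A_\alpha$ and $C_\alpha$, depending only on $\alpha,\xi,R,q,q',M$, such that Algorithm~\ref{alg} with $N=\lfloor n/2\rfloor$ and $\rho=A_\alpha\eps_n$ satisfies
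\[
\sup_{\mathcal P_n}P\big(|\wh\tau-\tauR|>C_\alpha\mathcal R_n\big)\le\alpha .
\]
\item Let $X=(V,Z_1,\dots,Z_K)$ and $S_k=\{V,Z_k\}$. There are numerical constants $c,R_0,D_0>0$ and a constant $M_0=M_0(R,q,q')$ with the following property. If $R\ge R_0$, $D\ge D_0$, $M\ge M_0$, $\xi\le1/4$, $\eps_n\le\delta_g\le1$ and $\pi\le\delta_m\le1$, then every function $\check\tau$ of the data and the nuisance estimates satisfies
\[
\sup_{\mathcal P_n}P\big(|\check\tau-\tauR|\ge c\,\mathcal R_n\big)\ge1/4 .
\]
When $D=\infty$, the same holds with $\min\{R\eps_n,1\}$ in place of $\mathcal R_n$.
\end{enumerate}
\end{theorem}

The restriction $\delta_g\ge\eps_n$ says that the $K-1$ differences are not known more accurately than $K-1$ means could be estimated. In the range covered by (b), the $\sqrt n$ rate is attainable if and only if
\[
\kappa_n=O(n^{-1/2})\qquad\text{and}\qquad\min\{D\log K/\sqrt n,\ \log K\}=O(1).
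\]
Thus, when $K\to\infty$, both rate conditions of Theorem~\ref{thm:clt} are sharp apart from the difference between $o$ and $O$. The laws that produce the term $\delta_g^2$ satisfy \eqref{eq:H} when $K=2$. So the fourth-root rate for the differences, discussed in Remark~3.3 of \citet{GR}, is necessary even for two heterogeneous candidates.

\section{Further results}

\subsection{An interval that needs no dimension condition}\label{sec:robust}

When two contrasts are close but unequal, $D(P)$ can be large even for fixed $K$. The polytope $\wh\Theta$ still contains $\theta^*$ with high probability. Let $\mathcal J_\alpha$ be the smallest closed interval containing
\[
\bigcup_{\theta\in\wh\Theta}\Big[\wh\tau(\theta)-z_{\alpha/2}\frac{\wh\sigma(\theta)}{\sqrt{n_0}},\ \wh\tau(\theta)+z_{\alpha/2}\frac{\wh\sigma(\theta)}{\sqrt{n_0}}\Big].
\]

\begin{theorem}[Uniform validity without heterogeneity]\label{thm:robust}
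Suppose that Assumptions~\ref{as:basic}--\ref{as:noise} hold, $\kappa_n=o(n^{-1/2})$, $N\le n/2$ and $\rho^2N/\log K\to\infty$. Then
\[
\liminf_{n\to\infty}P(\tauR\in\mathcal J_\alpha)\ge1-\alpha,
\]
and $\mathcal J_\alpha$ has length $O_p(\rho)$. Under the conditions of Theorem~\ref{thm:clt}(b), its endpoints are $\wh\tau\pm z_{\alpha/2}\sqrt{\VSR/n}+o_p(n^{-1/2})$.
\end{theorem}

The ratio $\rho/\eps_n$ may diverge arbitrarily slowly. The length is then within that factor of the order $\eps_n$, which by Theorem~\ref{thm:minimax}(b) cannot be improved uniformly when $D=\infty$ and $\alpha<1/4$.

\subsection{Approximate agreement}

On a long list, exact agreement may be infeasible. The estimator remains accurate for any tilted population that nearly solves the equations \eqref{eq:stat}.

\begin{proposition}\label{prop:approx}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:tails} hold, and that $\|\nabla\Lambda(\theta^\dagger)\|_\infty\le\eta\le1/2$ for some $\theta^\dagger\in\Theta$. Let $w^\dagger\propto\exp(h^\top\beta^\dagger)$ have mean one. Then $|\E[w^\dagger g_k]|\le2\eta$ for all $k$. With probability at least $1-\alpha$, the estimator of Theorem~\ref{thm:minimax}(a) satisfies
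\[
\big|\wh\tau-\E_{w^\dagger P}[Y(1)-Y(0)]\big|\le C'_\alpha(\eps_n+\kappa_n+\eta),
\]
where $C'_\alpha$ depends only on $\alpha,\xi,R,q,q',M$.
\end{proposition}

\subsection{A fixed list under the original conditions}

Fix $K$ and $P$. Let $J$ consist of $1$ and every $k\ge2$ for which $g_k$ is not in the linear span of $g_2,\dots,g_{k-1}$. To estimate $J$, start from $\wh J=\{1\}$ and go through $k=2,\dots,K$. Add $k$ if the distance from $\wh g_k$ to the span of the $\wh g_l$ already retained exceeds $n^{-1/4}$ in the empirical norm $L^2(\P_n)$.

\begin{proposition}\label{prop:screen}
Suppose that Assumption~\ref{as:basic} holds and that some strictly positive weight is feasible in \eqref{eq:KL}. Suppose also that $\E g_k^2<\infty$ and $\|\wh g_k-g_k\|_{L^2(\P_n)}=o_p(n^{-1/4})$ for all $k$. Then $P(\wh J=J)\to1$. If $J=\{1\}$, then $\tauR$ is the ordinary ATE and is identified by $S_1$. Otherwise, assume that the candidates in $J$ meet the rate, overlap and moment conditions (i)--(iii) of Theorem~3.2 of \citet{GR}. Then their estimator, applied to the candidates in $\wh J$, is asymptotically normal around $\tauR$ at the $\sqrt n$ rate, with their variance for the list $J$.
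\end{proposition}

Under \eqref{eq:H}, $J$ is the whole list, and the statement reduces to their theorem.

\section{Practical considerations}

\subsection{Tuning}

The choice $N=\lceil n/\log n\rceil$ and $\rho=\eps_n\log n$ involves no unknown quantities. For large $n$ it meets the tuning conditions of Theorem~\ref{thm:robust}, and it meets \eqref{eq:tuning} whenever $D\log K\,(\log n)^2=o(\sqrt n)$.

The radius $R$ can be any upper bound on $|u^*|_1$ and $|v^*|_1$ for which Assumption~\ref{as:tails} holds. It limits how far the population may be moved in response to a small disagreement. Some limit of this kind is needed for a uniform guarantee: by the last claim of Theorem~\ref{thm:minimax}(b), the minimax error is of constant order once $R\ge1/\eps_n$.

\subsection{All subsets of the doubtful covariates}

\begin{example}\label{ex:subsets}
Take the $K=2^p$ sets formed by adding to $V$ any subset of $p$ doubtful covariates, with $S_1=\{V\}$. Suppose that a fixed number $t$ of these covariates matter, and that the analyst does not know which. The others are jointly independent of $(Y,A,V)$ and the $t$ relevant ones, whose joint law is fixed. There are then at most $2^t$ distinct contrasts, and \eqref{eq:H} fails as soon as $p>t$. However, $\G$ and $|\cdot|_1$ do not depend on $p$. If a tilt reconciles the $2^t$ contrasts, then $R$ and $D$ are constants, and the dimension condition of Theorem~\ref{thm:clt} is $p=o(\sqrt n)$.
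\end{example}

\section{Discussion}

Specification-robust inference does not require a short list with a single valid member. The statistical cost of a long list is governed by $\log K$ and by an effective dimension that ignores duplicates, and Theorem~\ref{thm:minimax} identifies this cost up to constants.

Several limitations remain. At least one candidate must be valid, and the candidates must be reconcilable, at least approximately, by positive weights. The constants in our upper bounds can be large, and we have not studied finite-sample performance. The point estimate and the Wald interval are computable in time polynomial in $n$ and $K$, but $\mathcal J_\alpha$ requires a nonconvex optimization. Finally, the lower bound treats the nuisance estimates as black boxes, so smoothness assumptions may permit weaker nuisance rates.

\appendix
\numberwithin{equation}{section}

\section{Main proofs}

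Constants $c,C>0$ depend only on $\xi,R,q,q',M$ and may change from line to line. We write $\P_N$ and $\P_{n_0}$ for the averages over the two parts of the sample, and $\Lambda^\circ(\theta)=\E[\ell_\theta]$ for nonrandom $\theta$. For $\theta\in\Theta$, put
\[
a_\theta=(\beta-\beta^*)^\top h,\qquad b_\theta=(\gamma-\gamma^*)^\top h,\qquad d(\theta)=\|a_\theta\|^2+\|b_\theta\|^2 .
\]
The training error $\zeta$ is defined in \eqref{eq:zeta}. Under Assumptions~\ref{as:basic}--\ref{as:tails}, Lemmas~\ref{lem:score} and~\ref{lem:curv} and \eqref{eq:stat} give
\begin{equation}\label{eq:two}
\E\zeta\le C\big\{\sqrt{(\log K)/N}+\kappa_n\big\},\qquad |\Lambda^\circ(\theta)-\tauR|\le C\{d(\theta)+\kappa_n\}\quad(\theta\in\Theta).
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:one}, \ref{lem:target} and \ref{lem:D}}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
If $S_k$ is valid, then $\mu_{1,k}-\mu_{0,k}=\E[Y(1)-Y(0)\mid X_{S_k}]$, so $m_k=\E[Y(1)-Y(0)\mid V]$. If $S_j$ and $S_k$ are valid and $j<k$, then $g_k-g_j=0$ almost surely, where $g_1=0$. This is a nontrivial linear combination of the coordinates of $g$, contradicting \eqref{eq:H}.
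\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
This is the argument of \citet{Csiszar}. Every feasible $w$ has $\E[wu^*]=\beta_1^*=\E[w^*u^*]$. Hence $\dkl(wP\|P)=\dkl(wP\|w^*P)+\dkl(w^*P\|P)$, which proves optimality and uniqueness. For a valid $S_j$, $\E[w^*m_1]=\E[w^*m_j]=\E[w^*\{Y(1)-Y(0)\}]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Let $x\in\R^{2r}$ stack the coefficients of $a$ and $b$ in the basis $h_J$. Then $|a|_1+|b|_1\le\|x\|_1$ and $\sigma^2\|x\|_2^2\le\|a\|^2+\|b\|^2$. Part (a) follows from $\|x\|_1^2\le2r\|x\|_2^2$.

In (b), merging the coefficients of equal coordinates cannot increase the $\ell_1$ norm. So $|f|_1$ equals the $\ell_1$ norm of the coefficients of $f$ in the basis. Let $x^*$ stack the coefficients of $u^*$ and $v^*$, with support $I$. The constraint in Definition~\ref{def:D} reads $\|x^*+x\|_1\le\|x^*\|_1$, which implies $\|x_{I^c}\|_1\le\|x_I\|_1$. Thus $\|x\|_1^2\le4s\|x\|_2^2$.
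\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Let $t_n=D\log K/\sqrt n\to0$. The sequences $N=\lceil nt_n^{1/3}\rceil$ and $\rho=\eps_nt_n^{-1/3}$ satisfy \eqref{eq:tuning}. Now take any sequences satisfying \eqref{eq:tuning}. By \eqref{eq:two}, $\zeta=o_p(\rho)$, so the conclusions of Lemma~\ref{lem:first}(c) hold with probability tending to one.

\paragraph{Part (a).} On that event $d(\wh\theta)\le CD\rho^2$. By \eqref{eq:two}, $\Lambda^\circ(\wh\theta)-\tauR=o_p(n^{-1/2})$. The claim follows from Lemma~\ref{lem:clt} with $\theta_n=\wh\theta$, since $n_0/n\to1$.

\paragraph{Part (b).} If $c_1+v^\top g=0$ almost surely, then integrating against $w^*$ gives $c_1=0$, and \eqref{eq:H} gives $v=0$. So the fixed matrix $\E[hh^\top]$ is nonsingular, and $\|\theta-\theta^*\|_1^2\le C_P\,d(\theta)$ for a constant $C_P$. Lemma~\ref{lem:first}(c) gives $d(\theta)\le C\rho\|\theta-\theta^*\|_1$ on $\wh\Theta$. Therefore, uniformly on $\wh\Theta$,
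\[
\|\theta-\theta^*\|_1=O_p(\rho),\qquad d(\theta)=O_p(\rho^2).
\]
Write $\wh\tau(\theta)-\wh\tau(\theta^*)=\{\Lambda^\circ(\theta)-\Lambda^\circ(\theta^*)\}+(\P_{n_0}-\E)(\ell_\theta-\ell_{\theta^*})$. The first term is $O_p(\rho^2+\kappa_n)$ by \eqref{eq:two}. The second is $O_p(\rho n^{-1/2})$ by the mean value theorem and Lemma~\ref{lem:score}(c). Both are $o_p(n^{-1/2})$ uniformly on $\wh\Theta$. Similarly, Lemma~\ref{lem:score}(a) gives $|\wh\sigma(\theta)-\wh\sigma(\theta^*)|\le\{\P_{n_0}(\ell_\theta-\ell_{\theta^*})^2\}^{1/2}=O_p(\rho)$ uniformly.

It remains to identify the limit at $\theta^*$. Write $\beta^*=(\beta_1^*,\lambda^*)$ and $\gamma^*=(\tauR,\nu^*)$. By \eqref{eq:grad} and \eqref{eq:stat}, $\E[e^{g^\top\lambda^*}g]=0$ and $\nu^*=\E[w^*gg^\top]^{-1}\E[w^*g(m_1-\tauR)]$. These are the tilt and the affine weights of \citet[Section 4.2]{GR}. Their influence function and variance are
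\begin{equation}\label{eq:psi}
\psi=w^*\Big\{\Gamma_1^*-\tauR-\nu^{*\top}\Delta\Gamma^*+(m_1-\tauR-\nu^{*\top}g)\,\lambda^{*\top}(\Delta\Gamma^*-g)\Big\},\qquad\VSR=\var(\psi),
\end{equation}
where $\Gamma_k^*$ is $\Gamma_k$ at the true nuisance functions and $\Delta\Gamma^*=(\Gamma_1^*-\Gamma_k^*)_{k\ge2}$. By \eqref{eq:ell} and consistency, $\ell_{\theta^*}\to\tauR+\psi$ in probability. The convergence also holds in $L^2$, because Lemma~\ref{lem:score}(a) bounds a moment of order above two. Since $\Lambda^\circ(\theta^*)-\tauR=o(n^{-1/2})$, we have $\E\psi=0$, and Chebyshev's inequality gives $\wh\tau(\theta^*)-\tauR=\P_{n_0}\psi+o_p(n^{-1/2})$. Also $\wh\sigma^2(\theta^*)\to\VSR$ in probability. We conclude that
\begin{equation}\label{eq:regular}
\sup_{\theta\in\wh\Theta}|\wh\tau(\theta)-\tauR-\P_{n_0}\psi|=o_p(n^{-1/2}),\qquad\sup_{\theta\in\wh\Theta}|\wh\sigma^2(\theta)-\VSR|=o_p(1),
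\end{equation}
and the central limit theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

\begin{proof}
By \eqref{eq:two} and Markov's inequality, $\zeta\le C_1(\eps_n+\kappa_n)$ with probability at least $1-\alpha/2$, where $C_1=C/\alpha$. Work on this event. Set $A_\alpha=2C_0C_1$, with $C_0$ from Lemma~\ref{lem:first}, and let constants depend on $\alpha$.

If $\kappa_n>\eps_n$, Lemma~\ref{lem:first}(b) gives $d(\wh\theta)\le C\kappa_n$. If $\kappa_n\le\eps_n$, then $C_0\zeta\le\rho$, and parts (b) and (c) of that lemma give $d(\wh\theta)\le C\min\{\eps_n,D\eps_n^2\}$. In both cases $|\Lambda^\circ(\wh\theta)-\tauR|\le C\mathcal R_n$ by \eqref{eq:two}. Given the training sample, $\wh\tau$ has mean $\Lambda^\circ(\wh\theta)$ and variance at most $C/n$, by Lemma~\ref{lem:score}(a). Chebyshev's inequality at level $\alpha/2$ finishes the proof.
\end{proof}

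\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

\begin{proof}
Take $R_0=17$, $D_0=24\cdot36^2$ and $M_0=1+6^q+e^{q'(R+1)}$. It suffices to prove the bound for each of the four terms of $\mathcal R_n$ separately.

For each term we construct a law $P_0$ and finitely many alternatives $P_j$. Under all of them, the nuisance estimates are the true nuisance functions of $P_0$. Suppose that $|\tauR(P_j)-\tauR(P_0)|\ge2\varrho$ for every $j$, and that the average of the $P_j^n$ is within total variation distance $1/2$ of $P_0^n$. The test that rejects when $|\check\tau-\tauR(P_0)|\ge\varrho$ then has error probabilities summing to at least $1/2$. So $|\check\tau-\tauR|\ge\varrho$ with probability at least $1/4$ under one of the laws.

We need only specify observed laws, since any observed law with overlap extends to potential outcomes for which $S_1$ is valid \citep[Section 4.1]{GR}. Below, $V$ takes finitely many values and can be encoded in one coordinate. In every construction $|Y|=1$, $|m_k|\le1/6$, $1/4\le e_k\le3/4$ and $|\Gamma_k|\le6$. Thus Assumptions~\ref{as:basic} and~\ref{as:tails} hold, with $H=1$. Steps 1--3 use Lemma~\ref{lem:realize} to prescribe the contrasts, and $T$ and $p_k$ are as defined there.

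\paragraph{Step 1: the term $n^{-1/2}$.}
Let $V=U\in\{0,1\}$ and $m_k=U/12$ for all $k$, with the $Z_k$ independent given $(V,T,Y)$. Let $P(U=1)$ be $\frac12$ under $P_0$ and $\frac12+\frac1{4\sqrt n}$ under $P_1$. The nuisance estimates are exact under both laws. Also $u^*=0$, $v^*=\tauR=P(U=1)/12$ and $D(P)\le2$. The targets differ by $1/(48\sqrt n)$. The $\chi^2$ divergence between the product laws is $(1+\frac1{4n})^n-1<1$, so their total variation distance is at most $1/2$.

\paragraph{Step 2: the term $\min\{D\eps_n^2,\eps_n\}$.}
Put
\[
\Delta=10^{-4}\eps_n,\qquad\sigma^2=\max\{24/D,\ 4\Delta/R,\ 4\Delta^2\},\qquad t=\Delta/\sigma .
\]
Then $\sigma\le1/36$ and $t\le1/2$. Let $V=(U,E_2,\dots,E_K)$ have independent coordinates, with $U$ uniform on $\{0,1\}$ and each $E_k$ a uniform sign. Under $P_0$, let $m_1=U/12$ and $g_k=\sigma UE_k$. Under $P_j$, for $2\le j\le K$, replace $g_j$ by $U(\sigma E_j-\Delta)$. Take the $Z_k$ independent given $(V,T,Y)$. The functions $e_k$ and $m_1$ do not change, and $g_j$ changes by at most $\Delta\le\delta_g$. So \eqref{eq:errors} holds.

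Under $P_0$ we have $u^*=0$ and $\tauR=1/24$. Under $P_j$, the function
\[
\Psi(\lambda)=\E[e^{\lambda g_j}\mid U=1]=e^{-\lambda\Delta}\cosh(\lambda\sigma)
\]
is minimized at $\lambda_*=\operatorname{artanh}(t)/\sigma\le2\Delta/\sigma^2\le R/2$. Its minimum satisfies $\Psi_*\le\Psi(t/\sigma)\le e^{-t^2/2}$. Put $u^*=\log\{2/(1+\Psi_*)\}+\lambda_*g_j$. Then $w^*=e^{u^*}$ has mean one, $\E[w^*g_j]=0$ by the first-order condition, and $\E[w^*g_k]=0$ for $k\neq j$ by symmetry. Moreover $|u^*|_1\le\log2+R/2\le R$.

Under each of these laws $m_1g_k=g_k/12$, so $m_1-\tauR$ is orthogonal to $\G$ in $L^2(w^*P)$. Hence $v^*$ is the constant $\tauR$, and Assumption~\ref{as:tilt} holds. Conditioning on $U$, and bounding the second moment on $\{U=1\}$ below by the variance, gives
\begin{equation}\label{eq:gram}
\E[(c^\top h)^2]\ge\frac{c_1^2}2+\frac{\sigma^2}2\sum_{k\ge2}c_k^2\ge\frac{\sigma^2}2\|c\|_2^2 .
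\end{equation}
Lemma~\ref{lem:D}(b) with $s=3$ gives $D(P)\le24/\sigma^2\le D$. So all the laws belong to $\mathcal P_n$. Since $\tauR(P_j)=\Psi_*/\{12(1+\Psi_*)\}$,
\[
\tauR(P_0)-\tauR(P_j)=\frac{1-\Psi_*}{24(1+\Psi_*)}\ge\frac{t^2}{192}=\frac1{192}\min\Big\{\frac{D\Delta^2}{24},\frac{R\Delta}4,\frac14\Big\}.
\]
This is at least a numerical multiple of $\min\{D\eps_n^2,\eps_n\}$, and of $\min\{R\eps_n,1\}$ when $D=\infty$.

With $p_j$ evaluated under $P_0$, the likelihood ratio of one observation is
\[
\frac{dP_j}{dP_0}=1+L_j,\qquad L_j=-\frac{3\Delta UYZ_j}{4(1+Z_jp_j)}.
\]
As $|p_j|\le5/8$, we have $|L_j|\le2\Delta$. Under $P_0$ and given $(V,T,Y)$, the $L_j$ are independent with mean zero. The $\chi^2$ divergence of the mixture from $P_0^n$ is therefore at most
\[
\frac{(1+4\Delta^2)^n-1}{K-1}\le\frac{e^{4n\Delta^2}-1}{K-1}\le1,
\]
because $4n\Delta^2\le\log K$. The total variation distance is at most $1/2$.

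\paragraph{Step 3: the term $\delta_g(\delta_g+\delta_m)$.}
Let $\sigma=1/36$, $a=\sigma\delta_g/2$ and $b=\sigma\delta_m/2$. Let $V=(U,E,I,\omega)$ have independent coordinates, with $U$ as in Step 2 and $E$ a uniform sign. The pair $(I,\omega)$ and the sign $x=\omega\chi_I$ are as in Lemma~\ref{lem:signs}. Under $P_\chi$, let
\[
m_1=U\big(\tfrac1{12}+bx\big),\qquad g_k=U(\sigma E-\sigma^2+ax)\quad(k\ge2).
\]
The law $P_0$ is the case $a=b=0$. Put $Z_k=Z_2$ for $k>2$. Given $(V,T,Y)$, let $(Z_1,Z_2)$ have probability mass function
\[
\tfrac14\Big\{(1+z_1T/2)(1+z_2T/2)-\tfrac34Y(z_1m_1+z_2m_2)\Big\}.
\]
This is nonnegative because $|m_k|\le1/6$, it has means $p_1$ and $p_2$, and it is affine in $x$. So Lemmas~\ref{lem:realize} and~\ref{lem:signs} apply. The propensity scores are exact, $a\le\delta_g$ and $b\le\delta_m$, so \eqref{eq:errors} holds.

Now $\Psi_a(\lambda)=\E[e^{\lambda g_2}\mid U=1]=e^{-\lambda\sigma^2}\cosh(\lambda\sigma)\cosh(\lambda a)$. Its minimizer $\lambda_a>0$ solves
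\[
\sigma\tanh(\lambda\sigma)+a\tanh(\lambda a)=\sigma^2 .
\]
Using $\tanh y\le y$ for the lower bound and $\tanh(\lambda_a\sigma)\le\sigma$ for the upper bound gives $1/2\le\lambda_a\le2$. The minimum $\psi_a=\Psi_a(\lambda_a)$ thus lies in $[1/2,1]$. As in Step 2, $u^*=\log\{2/(1+\psi_a)\}+\lambda_ag_2$, so $|u^*|_1\le3$ and $w^*\ge1/2$. The bound \eqref{eq:gram} holds for the basis $(1,g_2)$. Hence $D(P)\le8/\sigma^2\le D_0$ by Lemma~\ref{lem:D}(a). Also $\|v^*\|^2\le2\E[w^*m_1^2]\le1/18$, so $|v^*|_1\le2\|v^*\|/\sigma\le17$. All the laws belong to $\mathcal P_n$. Finally,
\[
\tauR(P_\chi)=\frac{\psi_a}{1+\psi_a}\Big\{\frac1{12}+b\tanh(\lambda_aa)\Big\},\qquad\psi_a\ge\psi_0\cosh(\lambda_aa)\ge\psi_0+\frac{a^2}{16}.
\]
On $[1/2,1]$, the map $y\mapsto y/(1+y)$ is at least $1/3$ and has derivative at least $1/4$. Also $\tanh(a/2)\ge a/4$. It follows that $\tauR(P_\chi)-\tauR(P_0)\ge a^2/768+ab/12$.

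\paragraph{Step 4: the term $\pi$.}
Let $V=(I,\omega)$, let every $Z_k$ be constant, and put $s=\sqrt\pi/4$. Under $P_\chi$, let $(2A-1,Y)$ take the value $(t,y)\in\{\pm1\}^2$ with conditional probability $\{1+sx(t+y)\}/4$ given $V$. The law $P_0$ is the case $s=0$, and Lemma~\ref{lem:signs} applies. For every $k$,
\[
e_k=\frac{1+sx}2,\qquad\mu_{1,k}=\frac{sx}{1+sx},\qquad\mu_{0,k}=\frac{sx}{1-sx},\qquad m_k=-\frac{2s^2}{1-s^2}.
\]
Thus $g=0$, $u^*=0$, $v^*=\tauR=m_1$ and $D(P)\le2$. The product error is at most $s^2\le\pi$, and $|m_1|\le\pi/4\le\delta_m$. The targets differ by at least $\pi/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Again $\zeta=o_p(\rho)$, so $P(\theta^*\in\wh\Theta)\to1$ by Lemma~\ref{lem:first}(c). On this event, $\mathcal J_\alpha$ contains the interval computed at $\theta^*$. That interval has coverage tending to $1-\alpha$, by Lemma~\ref{lem:clt} and the bound $|\Lambda^\circ(\theta^*)-\tauR|\le C\kappa_n$.

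For the length, Lemma~\ref{lem:first}(b) and \eqref{eq:two} give $\sup_{\wh\Theta}|\Lambda^\circ(\theta)-\tauR|=O_p(\rho)$. Lemma~\ref{lem:score} gives $\sup_\Theta|\wh\tau(\theta)-\Lambda^\circ(\theta)|=O_p(\eps_n)$ and $\sup_\Theta\wh\sigma(\theta)=O_p(1)$. Since $\eps_n=o(\rho)$, the length is $O_p(\rho)$. The last claim follows from \eqref{eq:regular}.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:approx} and \ref{prop:screen}}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $w=\exp(h^\top\beta^\dagger)$. By \eqref{eq:grad}, $|\E w-1|\le\eta$ and $|\E[wg_k]|\le\eta$, which gives the first claim. Also $\Lambda(\theta^\dagger)=\E[wm_1]+\gamma^{\dagger\top}\nabla_\gamma\Lambda(\theta^\dagger)$. So $\Lambda(\theta^\dagger)$ is within $C\eta$ of $\E[w^\dagger m_j]$ for a valid $S_j$, and the latter is the ATE of $w^\dagger P$. Apply Lemmas~\ref{lem:score}, \ref{lem:curv} and~\ref{lem:first}(b) with $\theta^\dagger$ in place of $\theta^*$. They give $|\Lambda^\circ(\wh\theta)-\Lambda(\theta^\dagger)|\le C(\rho+\zeta+\kappa_n)$ and $\E\zeta\le C(\eps_n+\kappa_n+\eta)$. Conclude by Markov's and Chebyshev's inequalities, as for Theorem~\ref{thm:minimax}(a).
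\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Argue by induction on $k$, on the event that the earlier decisions are correct. The empirical Gram matrix of $\wh g$ converges in probability to $\E[gg^\top]$. If $k\in J$, the distance being tested therefore converges to a positive number. If $k\notin J$, then $g_k=\sum_lc_lg_l$ over the retained indices, with fixed $c_l$. The distance is then at most $\|\wh g_k-\sum_lc_l\wh g_l\|_{L^2(\P_n)}=o_p(n^{-1/4})$. Thus $P(\wh J=J)\to1$.

The list $J$ imposes the same constraints in \eqref{eq:KL} as the full list, so it has the same target. If $J=\{1\}$, all the $m_k$ agree and $w^*=1$. Otherwise, let $w>0$ be feasible and suppose $f=\sum_{k\in J\setminus\{1\}}v_kg_k\le0$ almost surely. Since $\E[wf]=0$, we get $f=0$ and hence $v=0$. So the list $J$ satisfies \eqref{eq:H}. The rest of Assumption~3 of \citet{GR} asks that the tilt be interior to the domain of the moment generating function, which follows from their condition (iii). The list $J$ might contain no valid set. However, the estimator and its target depend only on the observed law, which is compatible with $S_1$ being valid. Their Theorem~3.2 therefore applies to $J$, and the estimators based on $J$ and $\wh J$ coincide with probability tending to one.
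\end{proof}

\section{Supporting results}

Assumptions~\ref{as:basic} and~\ref{as:tails} are in force in Lemmas~\ref{lem:score}--\ref{lem:clt}. Put $z=(m_1,h)$, $\wh z=(\wh m_1,\wh h)$, $z^\circ=(\Gamma_1,h^\circ)$ and $\overline\Gamma=\|z^\circ\|_\infty\ge1$. Note that $\|z\|_\infty\le H$, $\|\wh z\|_\infty\le H$ and $H^4e^{RH}\le CW$.

Let $\F$ consist of the functions $F_\theta$, $\theta\in\Theta$, and all their first and second partial derivatives in $\theta$, viewed as functions of $(m,h)$. For $f\in\F$ define
\[
f^\circ=f(\wh z)+\nabla f(\wh z)^\top(z^\circ-\wh z).
\]
Then $\ell_\theta=F_\theta^\circ$, and the operation $f\mapsto f^\circ$ commutes with differentiation in $\theta$.

\begin{lemma}[Corrected scores]\label{lem:score}
Let $1/p=1/q+1/q'$, so that $p>2$.
\begin{enumerate}[label=(\alph*),nosep]
\item $|f^\circ|\le CW\overline\Gamma$ for all $f\in\F$, and $\|W\overline\Gamma\|_p\le C$.
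\item $|\E f^\circ-\E f(z)|\le C\kappa_n$ for all $f\in\F$.
\item For every sample size $N$, $\E\sup_{f\in\F}|(\P_N-\E)f^\circ|\le C\sqrt{(\log K)/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an additive constant bounded by $R$, each $f\in\F$ is zero or has the form $\pm e^{\beta^\top h}\prod_lc_l^\top z$. There are at most three linear factors, each with $\|c_l\|_1\le R+1$, and at most one of them involves $m$. Let $t_i$ be the sum of the absolute coefficients of coordinate $i$ in $\beta$ and the $c_l$. Then $\sum_it_i\le C$, and on the cube $[-H,H]^{K+1}$,
\begin{equation}\label{eq:derivs}
|f|\le CW,\qquad|\partial_if|\le Ct_iW,\qquad|\partial_i\partial_jf|\le Ct_it_jW,\qquad\partial_m^2f=0 .
\end{equation}
Part (a) follows from \eqref{eq:derivs} and H\"older's inequality.

For (b), write
\[
\E f^\circ-\E f(z)=\E\big[f(\wh z)+\nabla f(\wh z)^\top(z-\wh z)-f(z)\big]+\E\big[\nabla f(\wh z)^\top(z^\circ-z)\big].
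\]
By Taylor's theorem and \eqref{eq:derivs}, the first term is at most $C\sum t_it_j\E[W|\wh z_i-z_i||\wh z_j-z_j|]$ in absolute value. The sum omits the pair in which both coordinates are $m$. Since $\|W\|_{q/(q-2)}\le C$, this is at most $C\delta_g(\delta_g+\delta_m)$. For the second term, use
\[
\E[\Gamma_k\mid X_{S_k}]-(\mu_{1,k}-\mu_{0,k})=(\wh e_k-e_k)\Big\{\frac{\wh\mu_{1,k}-\mu_{1,k}}{\wh e_k}+\frac{\wh\mu_{0,k}-\mu_{0,k}}{1-\wh e_k}\Big\}.
\]
The factor $\partial_if(\wh z)$ is a function of $V$, and hence of $X_{S_k}$ for every $k$. So $|\E[\partial_if(\wh z)(\Gamma_k-m_k)]|\le Ct_i\pi$. Each coordinate of $z^\circ-z$ involves at most two of the differences $\Gamma_k-m_k$, and summing over $i$ proves (b).

For (c), symmetrization and the sub-Gaussian maximal inequality give the standard bound
\begin{equation}\label{eq:max}
\E\max_{i\le L}|(\P_N-\E)\phi_i|\le2\sqrt{2\log(2L)/N}\,\|\Phi\|
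\end{equation}
for any $L$ functions with $|\phi_i|\le\Phi$. Up to an additive constant, $f^\circ$ is $e^{\beta^\top\wh h}$ times a polynomial in $(\wh z,z^\circ)$. This polynomial has total degree at most four, degree at most one in $z^\circ$, and coefficients of $\ell_1$ norm at most $C$. Expand the exponential as a power series. The $j$th term is a combination of monomials of degree at most $j+4$, with coefficients of $\ell_1$ norm at most $CR^j/j!$. These monomials come from a set of size at most $(2K+3)^{j+4}$ that does not depend on $f$. Each is bounded by
\[
H^{j+4}\overline\Gamma\le(j+4)!\,(R+1)^{-j-4}\,W\overline\Gamma .
\]
Applying \eqref{eq:max} for each $j$ bounds the expectation in (c) by
\[
C\sqrt{\frac{\log K}N}\,\sum_{j\ge0}(j+4)^5\Big(\frac R{R+1}\Big)^j ,
\]
and the series converges.
\end{proof}

In the next two lemmas, $\theta^*$ may be any point of $\Theta$. We put $\eta=\|\nabla\Lambda(\theta^*)\|_\infty$, which is zero for the choice in \eqref{eq:stat}, and
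\begin{equation}\label{eq:zeta}
\zeta=\sup_{f\in\F}|\P_Nf^\circ-\E f(z)|+\eta+1/n .
\end{equation}
Thus every entry of $\nabla\wh\Lambda-\nabla\Lambda$ and of $\nabla^2\wh\Lambda-\nabla^2\Lambda$ is at most $\zeta$ in absolute value on $\Theta$.

\begin{lemma}[Curvature]\label{lem:curv}
For all $\theta\in\Theta$ and $f\in\G$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[e^{\beta^\top h}f^2]\ge\|f\|^2/M$;
\item $|\Lambda(\theta)-\Lambda(\theta^*)|\le C\{d(\theta)+\eta\}$;
\item $\|\nabla\Lambda(\theta)+\nabla^2\Lambda(\theta)(\theta^*-\theta)\|_\infty\le Cd(\theta)+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and Assumption~\ref{as:tails}(iii) give $\|f\|^4\le M\|f\|^2\,\E[f^2/W]$. Since $e^{\beta^\top h}\ge1/W$, part (a) follows. Next consider $F_\theta(z)$, or any of its first partial derivatives in $\theta$, along the segment between $\theta^*$ and $\theta$. The second derivative along the segment is at most $CW(a_\theta^2+b_\theta^2)$ in absolute value. Its expectation is at most $Cd(\theta)$ by Assumption~\ref{as:tails}(iii). A Taylor expansion at $\theta^*$ gives (b), as $\|\theta-\theta^*\|_1\le4R$. An expansion of the gradient at $\theta$ gives (c).
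\end{proof}

\begin{lemma}[Accuracy of the fitted functions]\label{lem:first}
The following hold for every realization of the data.
\begin{enumerate}[label=(\alph*),nosep]
\item $d(\wt\theta)\le C\zeta$.
\item $d(\theta)\le C(\rho+\zeta)$ for all $\theta\in\wh\Theta$.
\item There is a constant $C_0$ such that, if $C_0\zeta\le\rho$, then $\theta^*\in\wh\Theta$ and $d(\theta)\le C\rho(|a_\theta|_1+|b_\theta|_1)$ on $\wh\Theta$. If also Assumption~\ref{as:tilt} holds and $\theta^*$ is as in \eqref{eq:stat}, then $d(\wh\theta)\le CD(P)\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The recursion.} We use the usual analysis with inexact gradients; compare \citet{Jaggi}. Let $L$ be convex on $\{\|x\|_1\le R\}$, with second derivative at most $2C$ along every chord parametrized by $[0,1]$. Suppose that $y^t$ minimizes $y^\top G^t$ over this ball, where $\|G^t-\nabla L(x^t)\|_\infty\le\zeta$. For any $x^*$ in the ball,
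\[
\nabla L(x^t)^\top(y^t-x^t)\le2R\zeta+\nabla L(x^t)^\top(x^*-x^t)\le2R\zeta+L(x^*)-L(x^t).
\]
Let $s_t=2/(t+2)$, $x^{t+1}=x^t+s_t(y^t-x^t)$ and $r_t=L(x^t)-L(x^*)-2R\zeta$. Then $r_{t+1}\le(1-s_t)r_t+Cs_t^2$. Induction gives $r_t\le4C/(t+2)$ for $t\ge1$. Since $\zeta\ge1/n$, it follows that $L(x^n)-L(x^*)\le C\zeta$.

\emph{Part (a).} Write $a=a_{\wt\theta}$, $b=b_{\wt\theta}$, $\wt w=\exp(h^\top\wt\beta)$ and $w^*=\exp(h^\top\beta^*)$. By \eqref{eq:grad}, Step 2 of the algorithm is the recursion for $L(\beta)=\E e^{\beta^\top h}-\beta_1$. Taylor's theorem and Lemma~\ref{lem:curv}(a) give
\[
\|a\|^2/(2M)-2R\eta\le L(\wt\beta)-L(\beta^*)\le C\zeta ,
\]
so $\|a\|^2\le C\zeta$. Step 3 is the recursion for $L(\gamma)=\frac12\E[\wt w(m_1-\gamma^\top h)^2]$. With $\phi^*=m_1-h^\top\gamma^*$,
\[
C\zeta\ge L(\wt\gamma)-L(\gamma^*)=\tfrac12\E[\wt wb^2]-\E[w^*\phi^*b]-\E[(\wt w-w^*)\phi^*b].
\]
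The second expectation is at most $2R\eta$ in absolute value, by \eqref{eq:grad}. The third is at most $C\E[W|ab|]\le C\|a\|\|b\|$. Hence $\|b\|^2\le C\zeta+C\|a\|\|b\|$, which implies $\|b\|^2\le C\zeta$.

\emph{Parts (b) and (c).} Let $\Xi(\theta)=\nabla\wh\Lambda(\wt\theta)+\nabla^2\wh\Lambda(\wt\theta)(\theta-\wt\theta)$. By Lemma~\ref{lem:curv}(c) and part (a),
\[
\|\Xi(\theta^*)\|_\infty\le(1+4R)\zeta+Cd(\wt\theta)+\eta\le C_0\zeta .
\]
In particular $\theta^*\in\wh\Theta$ if $C_0\zeta\le\rho$. Now let $\theta\in\Theta$ satisfy $\|\Xi(\theta)\|_\infty\le\rho$, and write $a=a_\theta$ and $b=b_\theta$. Subtracting $\Xi(\theta^*)$ gives
\[
\|\nabla^2\Lambda(\wt\theta)(\theta-\theta^*)\|_\infty\le r:=\rho+(C_0+4R)\zeta .
\]
With $\wt\phi=m_1-h^\top\wt\gamma$, the two blocks of this vector are $\E[\wt w(\wt\phi a-b)h]$ and $-\E[\wt wah]$. Multiply the second block by a coefficient vector of $a$ with least $\ell_1$ norm, and the first by one of $b$. This yields
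\[
\E[\wt wa^2]\le r|a|_1,\qquad\E[\wt wb^2]\le r|b|_1+C\|a\|\|b\| .
\]
By Lemma~\ref{lem:curv}(a) and Young's inequality,
\begin{equation}\label{eq:key}
d(\theta)\le Cr\,(|a|_1+|b|_1).
\end{equation}
Since $|a|_1+|b|_1\le4R$, this proves (b) when the polytope is nonempty. When it is empty, (b) follows from (a).

If $C_0\zeta\le\rho$, then $r\le C\rho$, and \eqref{eq:key} is the first bound in (c). For the minimal representation $\theta^*$ we also have
\[
|u^*+a_{\wh\theta}|_1+|v^*+b_{\wh\theta}|_1\le\|\wh\theta\|_1\le\|\theta^*\|_1=|u^*|_1+|v^*|_1 .
\]
Definition~\ref{def:D} and \eqref{eq:key} then give $d(\wh\theta)\le C\rho\{D(P)d(\wh\theta)\}^{1/2}$, which is the last claim.
\end{proof}

\begin{lemma}[Conditional normal limit]\label{lem:clt}
Let Assumption~\ref{as:noise} hold and $n_0\to\infty$. If $\theta_n\in\Theta$ depends only on the training sample, then $P\{c\le\wh\sigma^2(\theta_n)\le C\}\to1$ and
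\[
\sqrt{n_0}\,\{\wh\tau(\theta_n)-\Lambda^\circ(\theta_n)\}/\wh\sigma(\theta_n)\dto\mathcal N(0,1).
\]
\end{lemma}

\begin{proof}
We first bound $\var(\ell_\theta)$ from below, uniformly on $\Theta$. Let $\wh w=e^{\beta^\top\wh h}$. Up to a function of $V$, $\ell_\theta$ equals $\wh w\sum_kc_k\Gamma_k$, where $c_k=\gamma_k-(\wh m_1-\gamma^\top\wh h)\beta_k$ for $k\ge2$ and $\sum_kc_k=1$. Moreover $|\wh wc_k|\le Ct_kW$, with $t_1=1$ and $t_k=|\beta_k|+|\gamma_k|$ for $k\ge2$. Given $(A,X)$, the score is affine in $Y$ with slope
\[
Q=\wh w\sum_kc_k\Big\{\frac A{\wh e_k}-\frac{1-A}{1-\wh e_k}\Big\}.
\]
Conditioning the $k$th term on $X_{S_k}$ gives
\[
\E[\mathbf 1_BAQ]=\sum_k\E\Big[\mathbf 1_B\wh wc_k\frac{e_k}{\wh e_k}\Big]\ge\E[\mathbf 1_B\wh w]-C\max_k\|\wh e_k-e_k\|_q .
\]
By the Cauchy--Schwarz inequality, $\E[\mathbf 1_B\wh w]\ge P(B)^2/\E W\ge c$. So, for large $n$,
\[
\var(\ell_\theta)\ge\E[Q^2\var(Y\mid A,X)]\ge(\E[\mathbf 1_BAQ])^2/M\ge c .
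\]
Given the training sample, the $n_0$ summands are i.i.d., and they have a bounded moment of order $p>2$ by Lemma~\ref{lem:score}(a). Lyapunov's theorem gives the normal limit. The weak law for uniformly integrable arrays gives consistency of the empirical variance. Both hold along every sequence in $\Theta$, hence uniformly, and so we may integrate over the training sample.
\end{proof}

\begin{lemma}[Prescribing the contrasts]\label{lem:realize}
Let $T=2A-1$ and $Y$ be independent uniform signs, independent of $V$. Let $f_1,\dots,f_K$ be functions of $V$ bounded by $1/6$ in absolute value. Suppose that $Z_k\in\{\pm1\}$ and
\[
\E[Z_k\mid V,T,Y]=p_k:=T/2-\tfrac34f_k(V)Y .
\]
Then, whatever the joint conditional law of the $Z_k$, the set $S_k=\{V,Z_k\}$ has $e_k=1/2+Z_k/4$, $|\mu_{a,k}|\le1/4$ and $m_k=f_k$.
\end{lemma}

\begin{proof}
Given $V$, the triple $(T,Y,Z_k)$ has probability mass function $(1+zt/2-\frac34f_kzy)/8$. Summing over $y$ gives the formula for $e_k$. Also
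\[
\E[Y\mid V,T=t,Z_k=z]=-\frac{3f_kz}{4(1+zt/2)} .
\]
This is at most $1/4$ in absolute value, and its value at $t=1$ minus its value at $t=-1$ is $f_k$.
\end{proof}

\begin{lemma}[Hidden signs]\label{lem:signs}
Let $V$ include a pair $(I,\omega)$ that is uniform on $\{1,\dots,2n^2\}\times\{\pm1\}$ and independent of its other coordinates. For $\chi\in\{\pm1\}^{2n^2}$, put $x=\omega\chi_I$, which is a uniform sign for every $\chi$. Suppose that $P_\chi$ and $P_0$ give $V$ the same law, and that their conditional probability mass functions given $V$ are $f_0+xf_1$ and $f_0$, where $f_0$ and $f_1$ do not depend on $\chi$. Then the average of $P_\chi^n$ over $\chi$ is within total variation distance $1/4$ of $P_0^n$.
\end{lemma}

\begin{proof}
Draw $\chi$ uniformly and condition on $V_1,\dots,V_n$. If $I_1,\dots,I_n$ are distinct, the signs $x_1,\dots,x_n$ are independent with mean zero. The averaged conditional likelihood then equals the one under $P_0$. The indices fail to be distinct with probability at most $\binom n2/(2n^2)\le1/4$.
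\end{proof}

\end{document}
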